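# Deciding Memory Safety for Multi-Pass Heap-Manipulating Programs of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathur, Murali, Krogmeier, Madhusudan and Viswanathan proved that memory safety is PSPACE-complete for streaming-coherent programs, which make one pass over a forest holding uninterpreted data. We obtain the same complexity for a strictly larger class. We attach a graph to each symbolic run, counting a read-only traversal by one cursor as a single step. For programs whose graphs have path-width at most k, with k in unary, memory safety is PSPACE-complete. For tree-width at most k it is EXPTIME-complete. Both bounds assume a constant limit on function arities and on the number of variables compared during a traversal. The initial heaps may be specified by any well-formed graph grammar of the hyperedge-replacement kind. The classes contain programs that recompute dropped terms, test equalities late, or make so many passes that their uncompressed executions have unbounded tree-width. Whether a program meets a given width bound is decidable.

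## 1 Introduction

Few classes of programs with loops and unbounded heaps can be verified exactly without annotations. Mathur et al. [1] found one by leaving data operations uninterpreted and imposing three restrictions. The initial heap is a forest. A term that no variable holds any longer is never computed again (*memoizing*). A data equality is assumed only while all computed superterms of its two sides are still held (*early assumes*). Memory safety of these *streaming-coherent* programs is PSPACE-complete.

Such a program can never return to a cell that it has let go of. Mathur et al. ask whether decidability extends to heaps such as doubly-linked lists and trees with parent pointers, to multi-pass algorithms, and to postconditions on the shape of the heap. This paper addresses all three questions for programs that satisfy a decidable width condition. Some such condition is needed, since two passes over two lists already give undecidability (Proposition 7).

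### 1.1 From Coherence to Width

The automaton of [1] reads an execution in chronological order, and coherence guarantees that it has little to remember. A verifier may choose another order. It can examine together all the steps that concern one cell, even if they belong to different passes. The width of a graph formed by the steps and their values measures the memory needed under the best order. This use of width goes back to Madhusudan and Parlato [2].

Reordering does not help when a program rescans a list unboundedly often, because its graphs then contain large complete bipartite minors. We therefore leave out of the graph all read-only traversals by one designated *cursor*, and keep only their endpoints. The decision procedure reconstructs these traversals exactly, although the heap changes between them.

### 1.2 Application to Memory Safety

**Technical challenges.** Unboundedly many traversals may cross a separator of the graph, each seeing a different heap. We show that one side of a separator can distinguish only a few of the times at which the other side runs. This gives summaries of polynomial size. A second difficulty is that one late equality can trigger unboundedly many congruence inferences. We make each inference a step of the run, so that checking the width remains decidable.

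The contributions are as follows.

- A notion of width for programs, relative to a grammar of initial heaps (Section 3).
- A proof that streaming-coherent programs on forests have polynomial path-width (Section 4).
- The main theorem: under the constant limits stated in Section 2.1, and given a unary bound on the width, memory safety is PSPACE-complete for path-width and EXPTIME-complete for tree-width (Section 5).
- Decision procedures for the width bound and, for bounded-width programs whose grammar specifies all initial pointers, for monadic second-order (MSO) shape postconditions (Section 6).

## 2 Preliminaries

### 2.1 Syntax of Programs

There are two sorts, locations and data. A program has a set V of variables and a set Flds of pointer and data fields. Its basic statements are the well-sorted instances of

> u := v, u := x·h, x·h := u, a := f(b̄), alloc(x), free(x), assume(u ⋈ v), assume(x·h ⋈ v),

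where ⋈ is = or ≠, and f is an uninterpreted function on data. The last form is our only addition to the language of [1]. Programs use sequencing, conditionals and loops. We view a program P as a finite automaton, with control states Q, whose paths from the initial state spell its partial executions.

We add a state *err* without outgoing transitions. Whenever a transition from q dereferences or frees x, we add a transition fault(x) from q to *err*.

Fix a constant r ≥ 2. Function symbols have arity at most r; the signature is likewise fixed in [1]. A program may designate one location variable c as its *cursor*, and at most r other variables as *landmarks*. The *cursor actions* are

> c := c·p, assume(c ⋈ v), assume(c·h ⋈ v),

where p is a pointer field and v is a landmark. The designation affects only the width, not the semantics.

### 2.2 Initial Heaps

A *shape grammar* G is a finite set of hyperedge-replacement rules [3] of the following form. A rule for a nonterminal A(x₁,…,xₘ) lists:

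- *new* variables, each declared allocated or unallocated;
- *facts* x·p = y, for pointer fields p, and x·h = ∗, for arbitrary fields h;
- nonterminal occurrences B(z̄).

Here x, y and z̄ are parameters or new variables. A *start rule* has no left side. It also initializes each program variable, to a new variable or to ∗.

A *derivation* is a finite tree of rule applications, rooted in a start rule, that expands each nonterminal occurrence at most once. It is *complete* if it expands all of them. New variables denote pairwise distinct locations, which are *created* by their applications. Each ∗ denotes an arbitrary value of its sort, which may or may not be a created location.

Throughout, grammars are assumed to be *well formed*. This means that every derivation extends to a complete one, in which each field of each allocated location has exactly one fact and other locations have none.

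For example, doubly-linked lists ending in n are generated by two rules for D(x,y,n). Both have the facts x·prev = y and x·key = ∗. One adds x·next = n. The other creates an allocated z and adds x·next = z and D(z,x,n). Parent pointers in trees are passed down in the same way.

**Forests.** A reachability specification φ of [1] consists of triples (Startᵢ, Pointersᵢ, {stopᵢ}) whose constants are initial values of variables. In a forest, the locations reached from Startᵢ along Pointersᵢ before stopᵢ form disjoint trees. These are the allocated locations.

The following grammar G_φ generates the finite forests. A start rule creates the unallocated stop locations, with any pattern of coincidences. It sets each root of the i-th triple either to stopᵢ, or to a new allocated x with an occurrence Tᵢ(x,stopᵢ). Other variables receive ∗. A rule for Tᵢ(x,s) sets each field in Pointersᵢ either to s, or to a new allocated y with an occurrence Tᵢ(y,s). Other fields receive ∗. A root shared by several triples is expanded within the start rule.

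An execution inspects only finitely many cells, so infinite trees add no behaviours. The rules of G_φ have polynomial size and can be recognized from φ in polynomial time.

### 2.3 Semantics and Memory Safety

A state consists of a control state, a valuation of V and a partial heap H. We treat allocation status as an extra field *live*, with values yes and no. A location x is allocated when H(x,*live*) = yes. The derivation supplies the initial state.

A *move* executes one transition, with its usual meaning. Dereferencing or freeing x requires x to be allocated, and fault(x) requires the opposite. Reading an undefined field blocks. The move alloc(x) creates a location that does not occur in the derivation and has not been created before. As in [1], the new location's pointer fields point to itself, and its data fields are arbitrary.

A *run* consists of a derivation, an interpretation of the function symbols and a finite sequence of moves. The moves are grouped into *steps*. A step is a single move or a *walk*, which is a nonempty sequence of cursor actions of which only the endpoints are recorded.

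A run *fails* if it reaches *err*. The program is *memory safe* over G if no run on a complete derivation fails. Any derivation can be completed with fresh values, so we may equivalently allow all derivations.

## 3 Defining Width for Heap-Manipulating Programs

### 3.1 Two Programs That Are Not Streaming-Coherent

**Example 1.** The input is a nonempty doubly-linked list.

```
x := head; s := a;
while (x ≠ nil) { d := x·key; s := f(s,d); x := x·next }
x := head; t := b;
while (x ≠ nil) { d := x·key; t := f(t,d); y := x; x := x·next }
if (a = b ∧ s ≠ t) free(nil);
while (y ≠ nil) { x := y·prev; free(y); y := x }
```

This program violates all three restrictions of [1]. It is safe because a = b implies s = t, through a chain of inferences as long as the list.

**Example 2.** This program consumes a singly-linked list from the back. Its cursor is c and its landmark is e.

```
e := nil;
while (e ≠ head) {
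  c := head;
  while (c·next ≠ e) c := c·next;
  d := c·key; s := f(s,d); free(c); e := c
}
```

On n cells it makes n passes. Its safety depends on each pass stopping before the cells already freed.

### 3.2 Symbolic Runs

A *symbolic run* identifies values only when it must. Its values are *names*, and each ∗ in its derivation receives a name of its own. Its state also contains a list T of entries f(ā) = b and a set Δ of disequalities, both initially empty.

To *retire* a in favour of b is to replace a by b throughout the state. This is blocked if Δ separates a from b. A *conflict* is a pair of entries of T with equal left sides and different right sides. Moves are made as follows.

1. If there is a conflict, take the first one in the lexicographic order of positions in T. Retire the later right side in favour of the earlier one. This *congruence move* leaves the control state unchanged.
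2. Otherwise, execute a transition as in Section 2.3, with these changes.
   - An application takes its result from T. If there is no entry, it appends one with a fresh name.
   - An allocation uses fresh names for the location and its data fields.
   - A disequality test requires different names and adds the pair to Δ.
   - An equality test on different names is blocked if both are created locations, or if either was created by alloc. Otherwise it retires a name that is not a created location in favour of the other, choosing the left name if both qualify.

A cursor action that retires nothing is *quiet*. Each maximal block of consecutive quiet moves forms one walk, and every other move is a step by itself.

A symbolic run is *minimal* if no non-root leaf can be deleted from its derivation so that the same steps still form a symbolic run.

### 3.3 Programs of Bounded Width

We describe a run, symbolic or not, by *items*: one for each rule application and one for each step. Each item contains values and *links*, and we call both names.

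- A rule application contains its parameters, its new locations and its ∗-values. Each nonterminal occurrence is a link. It is an *out-link* of the application that lists it, and the *in-link* of the application, if any, that expands it. The root has a further out-link, the time point 0.
- Step i has the time point i−1 as its in-link and the time point i as its out-link. It contains the values of all variables at both times. Unless it is a walk, it also contains the values that it reads from or writes to fields, and the two names of any retirement that it makes.

Later retirements do not alter earlier items.

**Definition 1.** The *footprint* of a run is the graph on its names in which two names are adjacent if some item contains both.

A tree decomposition of width k is a tree of bags, each with at most k+1 vertices, in which every edge lies in a bag and the bags containing any vertex form a nonempty subtree. Tree-width is the least such k. Path-width is defined in the same way, with the tree required to be a path. Neither increases under taking minors.

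**Definition 2.** A program has *path-width* (*tree-width*) *at most k* over G if the footprint of each of its minimal symbolic runs does.

Both examples have constant path-width. In Example 1, the test a = b starts a phase of congruence moves, the i-th of which identifies the two partial folds at cell i. Let bag i contain the rule application for cell i, the iteration of each loop at that cell, and the i-th congruence move. Add to all bags the root item, the steps outside these four phases, and the first and last step of each phase.

In Example 2, the inner loop is one walk. Put each round in a bag with the rule application of the cell that it frees. Give the remaining applications their own bags, in list order. Add the root and any unfinished round to all bags.

Without the cursor designation, Example 2 has unbounded tree-width. For m = ⌊n/2⌋, each of the first m passes visits the first m cells. Contracting the time points of each pass gives the complete bipartite minor K(m,m).

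**Lemma 1.**

(a) Every symbolic run that ends without a conflict has an *instance*: a run with the same transitions, whose footprint is a minor of the symbolic one.

(b) If P is unsafe, some minimal symbolic run fails.

*Proof.* (a) Apply all retirements to all items and omit the congruence moves. The final table is functional, so it extends to an interpretation. Equality tests hold by construction. Disequality tests hold because no retirement violates Δ.

Only created locations have fields, and they are never retired. Hence every read still sees the same write. No ∗-value becomes a location created by alloc. A fault is the last move, so its operand stays unallocated.

On the footprint, contract the edge of each retirement, and the edge between the two time points of each congruence move. The result contains the footprint of the instance.

(b) Follow a failing run symbolically. Maintain a map μ from names to its values that fixes created locations and sends the symbolic valuation and heap to the actual ones. The map also makes T and Δ true.

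Every retirement demanded by a test or a conflict concerns names with the same μ-image. Such names are not separated by Δ and are not both created. Nor was either created by alloc, since the μ-image of a ∗-name occurs in the derivation. So the retirement is not blocked, and it preserves the invariant. Each sequence of congruence moves ends, since every one removes a name. Disequality tests pass because the μ-images differ.

If the run is about to dereference or free a name that is not a created location, take the fault transition at once. Otherwise the simulation reaches the final fault, which is enabled symbolically too. Finally, delete leaves until the symbolic run is minimal. ∎

## 4 Forests and Streaming-Coherence

We recall the definition of [1]. Variables hold terms, starting from distinct constants, and applications build terms. An allocation yields a new ground term, which also fills the pointer fields of the new cell. A read of x·h returns the term last written to h at a location term congruent to the term t of x. If there is none, it returns ĥ(t). The recurrence printed in [1] tracks fields per variable. We use its intended reading, in which terms denote the values actually held.

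Congruence, written ≅, is generated by the equalities assumed so far, together with the rule that two distinct congruent traversal terms are congruent to their stop constants. It is sound on forests. A program in the language of [1] is *streaming-coherent* if all its executions satisfy two conditions.

- **Memoizing.** If a read or application yields a term congruent to one held earlier, some variable holds a congruent term just before it.
- **Early assumes.** At a data test assume(u = v), every term held so far that is a superterm of either side, modulo ≅, is congruent to a currently held term.

**Theorem 2.** A program that is streaming-coherent for φ has path-width O(|V|·(|Flds|+1)) over G_φ, with no cursor designated.

*Proof.* Fix a minimal symbolic run. The *current name* of a value is the result of applying all retirements so far.

*Terms and names.* At every conflict-free state, any two values held so far satisfy:

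(i) if their terms are congruent, their current names agree;

(ii) if their current names agree and are not a stop location, their terms are congruent.

We use induction on the run. Dereferenced names are not stops, so by the induction hypothesis each read selects the same write in both semantics. In the instance of the current prefix, completed to a forest, every term therefore evaluates to the value held. Soundness of ≅ gives (i).

For (ii), a non-stop name of the derivation occurs in just one fact or initial variable value. Copies and reads of written fields preserve terms. Two reads of the same initial field have congruent terms, and so do two applications of a symbol to the same names. Each retirement is justified by an assumed equality or by the congruence rule. These are all the ways in which two values can come to share a non-stop name.

*Retirements involve only held names.* This is clear for tests, and a location test causes no conflict. Consider the congruence moves after a data test u = v, and refer to names as they were before the test. Call a name *affected* if its term is a superterm of either side modulo ≅.

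By induction, only affected names are identified with other names. Indeed, suppose f(ā) = b and f(ā′) = b′ come into conflict. The table was functional before the test, so some distinct aⱼ and a′ⱼ have been identified. They are affected, and hence so are b and b′.

All these names have been held, as operands of the test or as results of applications. By early assumes and (i), they are held at the test. The same variables hold their substitutes afterwards.

*Names do not return.* Suppose a read or application yields a non-stop name that was held earlier. By (ii), memoizing and (i), it is already held. Retirements bring back no names either. So the times at which a non-stop name is held form an interval.

*The decomposition.* The *cell names* of a location ℓ are the names of the application that expands Tⱼ(ℓ,s), if there is one, or the data names that alloc gave to ℓ. There are at most 2|Flds|+3 of them. Let bag i contain:

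- the time points i−1 and i, and the names of the root;
- the at most |V|+1 names held at i−1 or i, and their cell names.

If there are no steps, the root is the only item and forms the only bag.

Every step lies in its bag. By minimality, each non-root leaf has a fact that is read, so its location is held at some time. A node below a root is first obtained by reading a field of its parent. Hence the location of every non-root application is held at some time, and the application lies in a bag.

It remains to check that each name occupies an interval of bags. This is immediate for time points, root names, results of applications and locations created by alloc. Any other name is an initial field value a of some ℓ, or the link for a child a of ℓ. It occupies the interval of ℓ, and possibly the interval in which a is held. These meet at the step that first reads a from ℓ. ∎

## 5 Memory Safety for Programs of Bounded Width

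**Theorem 3 (Main theorem).** Fix r. The input is a program P as in Section 2.1, a well-formed shape grammar G, and k in unary. The grammar is listed explicitly, or is G_φ and is given by φ. Memory safety over G is

1. PSPACE-complete for programs of path-width at most k;
2. EXPTIME-complete for programs of tree-width at most k.

Both lower bounds hold for a fixed k.

By Theorem 2, part 1 includes the PSPACE upper bound of [1]. Examples 1 and 2 show that the class is strictly larger.

The algorithm guesses a failing run by splitting its items recursively. At each split it keeps a summary of a fragment and a summary of everything else. When the fragment is a single item, the second summary suffices to check it, even if the item is a walk through the whole heap.

### 5.1 Runs as Sets of Items

Items carry their labels (a rule, a transition, or "walk") and the roles of their names. Each link has a *descriptor*. This is a nonterminal with its arguments or, for a time point, a control state with a valuation. An item contains all values in the descriptors of its links.

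An item is *locally correct* if it agrees with its label and descriptors in every respect that does not require consulting the heap or the functions. For example, a walk may change no variable other than c.

We count facts, and the status of a location created by a rule, as writes at time −∞. A step's writes occur at its out-link. Let Hₜ be the heap given by the last writes at times ≤ t. By the definitions, a finite set I of locally correct items is a failing run exactly when:

- **(R1)** At most one item applies a start rule. Each link is the out-link of exactly one item and the in-link of at most one. Some link has control state *err*. The links have a linear order in which each item's in-link precedes its out-links.
- **(R2)** No location is created twice, and none created by alloc occurs in a rule application.
- **(R3)** Applications of the same function to the same arguments have the same result.
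- **(R4)** Every step is possible in Hₜ, where t is its in-link.

Under (R1) and (R2), the rule applications form a derivation and the steps form a single chain.

### 5.2 Summaries

For F ⊆ I, the *boundary* ∂F consists of the names that occur both in F and in I∖F. The other names of F are *private*. Summaries show every private value as •. Let Time(F) consist of −∞ and the time points in ∂F. A *binding* for F maps each landmark to a value in ∂F or to a symbol ∘, which stands for a value not occurring in F.

The summary Sum(F) has four parts.

- **(S1) Marks.** Whether F contains a start rule, and whether it contains a link with state *err*. For each boundary name, whether it is an in-link in F, is an out-link in F, is created in F, or occurs in a rule application of F.
- **(S2) Applications.** The equations f(ā) = b of steps in F whose arguments all lie in ∂F.
- **(S3) Last writes.** For t ∈ Time(F), ℓ ∈ ∂F and each field h, including *live*, the value and *stamp* of the last write of F to ℓ·h at a time ≤ t, if there is one. The stamp is the first element of Time(F) at or after the write.
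- **(S4) Excursions.** All tuples (t, λ, ℓ, p, q, q′, ℓ′), with t ∈ Time(F), λ a binding and ℓ, ℓ′ ∈ ∂F, that have the following property. The write recorded in (S3) for ℓ·p at t stores a private location m. In Hₜ, with landmarks λ, some sequence of cursor actions leads from (q,m) to (q′,ℓ′), and each action starts with the cursor on a private location.

If |∂F| ≤ k+1, there are at most (k+2)ʳ bindings, and at most that many argument tuples per function. So the summary has polynomial size.

**Lemma 4.** Let I satisfy (R1) and (R2), and let F be the disjoint union of F₁ and F₂. Then Sum(F) is computable in polynomial time from Sum(F₁), Sum(F₂), the three boundaries, and the order of their time points. Parts (S1) and (S2) need no assumption on I and depend only on the same parts of the two summaries.

*Proof.* A name of ∂F₁ ∪ ∂F₂ that occurs in Fᵢ belongs to ∂Fᵢ. Also ∂F ⊆ ∂F₁ ∪ ∂F₂. Hence (S1) and (S2) are obtained by taking unions, restricting to ∂F, and hiding results that have become private.

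*Rounding time.* Suppose that the time point t occurs outside Fᵢ. Let s be the last time point ≤ t that occurs in Fᵢ, if any. Either s = t, or the step leaving s is outside Fᵢ. In both cases s ∈ ∂Fᵢ. Let tᵢ be the greatest element of Time(Fᵢ) that is ≤ t. We conclude:

> (†) The writes of Fᵢ at times ≤ t are exactly its writes at times ≤ tᵢ.

This applies to every t ∈ Time(F), the case −∞ being trivial.

*Last writes.* Fix such a t and a location ℓ ∈ ∂F₁ ∪ ∂F₂. By (†), each summary gives the last write to ℓ·h on its side. If both sides have one, we claim that the later write has the larger stamp.

They cannot both be at −∞, by well-formedness and (R2). If one is, the claim is clear. Otherwise, suppose that the step e₁ ∈ F₁ precedes the step e₂ ∈ F₂. A step leaving a private time point of F₁ belongs to F₁. So all time points from the out-link of e₁ up to, but excluding, its stamp are private to F₁. The in-link of e₂ is not private to F₁. Therefore

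> stamp(e₁) ≤ in-link(e₂) < stamp(e₂).

This proves the claim. The stamp of the selected write in F is the first element of Time(F) at or after its old stamp, because the points skipped by the old stamp remain private. We now have (S3). We also know the contents in Hₜ of every location in

> J = (∂F₁ ∪ ∂F₂) ∖ ∂F,

since all writes to these locations belong to F. When such a value is •, we know which side wrote it.

*Excursions.* Fix also a binding λ for F. Obtain λᵢ by replacing its values outside ∂Fᵢ by ∘. Those values do not occur in Fᵢ. By (†), cursor actions at private locations of Fᵢ behave in the same way under (t,λ) and (tᵢ,λᵢ).

Form a graph on pairs of a control state and a location in ∂F₁ ∪ ∂F₂. Only allocated locations in J have outgoing edges.

- A test gives an edge if it is true. It can be evaluated, because a private value differs from every landmark.
- A pointer move to a location in ∂F₁ ∪ ∂F₂ gives an edge.
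- A pointer move to a private location of Fᵢ gives an edge to the endpoint of each matching excursion of Fᵢ under (tᵢ,λᵢ).

A cursor that leaves the private locations of Fᵢ follows a write of Fᵢ, and so arrives in ∂Fᵢ. Cutting an excursion of F at its visits to J therefore gives a path in this graph, and conversely. The path starts at the value of F's last write to ℓ·p. If that value is private to Fᵢ, it starts instead at the endpoint of a matching excursion of Fᵢ. It ends on reaching ∂F. Graph reachability now gives (S4). ∎

We write ⊕ for this operation, leaving the boundaries and the order implicit.

**Lemma 5.** Apart from the clauses about *err* and the linear order, (R1)–(R4) are a conjunction of tests, one for each e ∈ I, decidable in polynomial time from e, its boundary and Sum(I∖{e}). The tests for (R1)–(R3) use only (S1) and (S2).

*Proof.* The marks tell whether e's in-link is produced elsewhere, and whether another item duplicates one of its link roles, its creations or its role as root. They also tell whether a location that e allocates occurs in a rule application. An application that clashes with e has all its arguments on the boundary, so it appears in (S2).

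For (R4), the in-link t of a step and all values held at t lie on the boundary. All writes at times ≤ t are in I∖{e}. Thus (S3) gives Hₜ on the boundary, which suffices to check a single move.

For a walk, the landmarks lie on the boundary. Build the graph of Lemma 4 from the one summary Sum(I∖{e}), now with outgoing edges at every allocated boundary location. The walk is possible exactly when a nonempty path joins its recorded endpoints. An endpoint private to e is rejected, since no write stores it. ∎

### 5.3 Formal Description of the Procedure

An *interface* is a set S of at most k+1 names, with descriptors and a linear order for its links. It must contain the values in those descriptors. The procedure Check(S, α, β) receives claimed summaries α of a fragment with boundary S and β of its complement. It chooses one of two cases.

**Leaf.** Guess a locally correct item e that contains S and whose other names are fresh. Extend the order to its links, with the in-link first. Check that α is the summary of {e} with boundary S, which can be computed directly. Apply the test of Lemma 5 to e and β.

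**Split.** Guess interfaces S₁ and S₂ with S₁ △ S₂ ⊆ S ⊆ S₁ ∪ S₂. Their names outside S are fresh, and their orders and descriptors come from one common extension of those of S. Guess α₁ and α₂ with α = α₁ ⊕ α₂. Accept if both Check(S₁, α₁, β ⊕ α₂) and Check(S₂, α₂, β ⊕ α₁) accept.

The initial call is Check(∅, α, Sum(∅)), for a guessed α with the *err* mark. The *linear* version requires the second call of every split to be a leaf.

**Lemma 6.** If the procedure accepts, P is unsafe. If some failing run has a footprint of tree-width at most k, the procedure accepts. If that footprint has path-width at most k, the linear version accepts.

*Proof.* Let I be the items at the leaves of an accepting computation, with fresh names chosen globally distinct. Consider a call with interface S, and let F be the items below it.

Each name of S occurs in F, by induction using S ⊆ S₁ ∪ S₂. It also occurs outside F, because each name of a child's interface lies in the interface of its parent or its sibling. All other names of F are introduced within the call. Hence S = ∂F.

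Each call inserts only fresh links into an existing order, so all the guessed orders extend to a single order on the links. By induction from the leaves, parts (S1) and (S2) of each α are correct. By induction from the root, so are those of each β. The leaf tests and the initial mark give (R1)–(R3). In particular, the guessed order of time points is the true one. Lemma 4 now applies in full, and the same inductions show that (S3) and (S4) are correct. The leaf tests give (R4), so I is a failing run.

Conversely, root a decomposition of the footprint of a failing run. Each item is a clique, so it can be assigned to a bag that contains it. At each bag, unite the item sets of the child subtrees one at a time, and then add the bag's own items one at a time. Ignore empty sets. Each set formed has its boundary within a bag. This binary splitting, with the true boundaries and summaries, is an accepting computation. For a path rooted at one end, every union adds a single item, so the computation is linear. ∎

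*Proof of Theorem 3.* If a program of width at most k is unsafe, Lemma 1 gives a failing run of width at most k. So the procedure is correct by Lemma 6.

A call stores only polynomially many names, which can be renamed between calls. It guesses rules and never has to list them. The procedure therefore runs in alternating polynomial space, which is EXPTIME. The linear version checks each leaf on the spot and runs in nondeterministic polynomial space, which is PSPACE.

For hardness, let the only rule create two unallocated locations tt and ff, and initialize all variables to them. Variables holding these locations act as Booleans. A program can then simulate a polynomial-space machine and dereference ff on acceptance. The bags {i−1, i, tt, ff} show that its path-width is at most 3.

Polynomial-space machines with an auxiliary stack accept exactly the languages in EXPTIME [4]. Implement a stack of Booleans by

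```
push:  alloc(z); z·next := top; z·val := b; top := z; z := ff
pop:   b := top·val; top := top·next
```

A segment of a run with balanced pushes and pops shares at most five names with the rest: its two end times, the value of top at those times, tt and ff. A nonempty balanced segment is a single non-stack step, a concatenation of two shorter balanced segments, or a balanced segment between a push and a pop. This recursion gives a tree decomposition with bags of constant size.

A whole run is a sequence of balanced segments and unmatched pushes, followed by at most one unfinished operation. Joining their decompositions along a path keeps the width constant. ∎

### 5.4 One Cursor Is the Limit

**Proposition 7.** Memory safety is undecidable for read-only programs without function symbols that make two passes over two lists with Boolean tags. If walks could interleave the actions of two cursors, these programs would have constant path-width.

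*Proof.* We use the classical reduction for two-tape automata [5]. Let the grammar generate two lists whose tag fields point to nil or to a second fixed location. Take an instance (gᵢ,hᵢ) of Post's correspondence problem over a binary alphabet.

In its first pass, the program reads the first list as a nonempty sequence of fixed-length codes of indices. It checks that the second list spells the corresponding product of the gᵢ. The second pass does the same for the hᵢ. All dereferences in both passes are guarded by tests against nil. Finally the program dereferences nil. It is unsafe exactly when the instance has a solution.

Each pass consists of quiet actions of two cursors, with landmark nil. Collapsing the passes would leave a constant number of steps. Their names could be added to every bag of a path decomposition of the two lists. ∎

## 6 Checking Width and Postconditions

**Theorem 8.** Given P, a well-formed G and k, it is decidable whether P has path-width at most k over G, and whether it has tree-width at most k.

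We use two known results.

- Given an MSO sentence and a number K, one can decide whether the sentence has a finite model whose Gaifman graph has tree-width at most K [3].
- From k one can compute a finite list of graphs such that a graph has path-width above k exactly when it has one of them as a minor. The same holds for tree-width [6]. Both properties are therefore effectively expressible in MSO.

*Proof.* Encode a symbolic run as a structure on its names, with one relation for each kind of item and one tuple for each item. Its Gaifman graph is the footprint.

*Symbolic runs are definable.* MSO can say that the links form a tree, that descriptors match, and that each name is introduced once. Using transitive closure, it can define the order of time and the current name of a value at time t.

The heap at t is obtained by taking current names of the last values written. The table at t is obtained in the same way from the applications up to t. So the existence of a conflict, the first conflict, and the correctness of each single move are definable. The restriction imposed by Δ says exactly that each disequality test remains true under the final current names.

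A walk at t is a nonempty path through pairs of a control state and a location. Its pointer moves and equality tests are evaluated at t, and its disequality tests must remain true under the final current names. The existence of such a path is expressible with |Q| set variables. We also require that no two walks are adjacent and that no other step is a quiet move.

By induction on the steps, these conditions define precisely the symbolic runs. Minimality is expressed by relativizing them to the structure with one leaf deleted.

*A shortest counterexample has small tree-width.* Let N bound the number of names in an item. Among the minimal symbolic runs that exceed the width bound, if there are any, choose R with the fewest steps. If R has no steps, it consists of the root alone.

Otherwise, remove its last step and delete leaves until the run is minimal. The result has fewer steps, so it meets the bound and has tree-width at most k.

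Restore the deleted applications from the top down. Each shares with the graph built so far only its in-link and its parameters, all of which belong to its parent's item. So it can be given a new bag next to one that contains its parent. Then add the names of the last step to all bags. This shows that R has tree-width at most k+2N.

It remains to decide whether the sentence "this is a minimal symbolic run of width above k" has a model of tree-width at most k+2N. The two results above do this. ∎

Trying k = 1, 2, … in turn therefore decides memory safety for every program of finite tree-width, even when no bound is supplied.

**Corollary 9.** Suppose that G uses ∗ only for data and that P has finite tree-width over G. Let ψ be an MSO sentence about created locations, pointer fields, allocation status and location variables. It is decidable whether ψ holds at the end of every run that starts from a complete derivation and reaches the exit of P.

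*Proof.* All location names are created, so the simulation in Lemma 1(b) never stops early. Together with Lemma 1(a), this shows that runs and symbolic runs ending without a conflict have the same final pointer structures.

Find a bound k by Theorem 8. Restoring deleted applications as above shows that every symbolic run has tree-width at most k+N. Completeness of the derivation and the final heap are MSO-definable. We can therefore decide whether a symbolic run reaches the exit without a conflict and violates ψ. ∎

For example, ψ can state that the result is a forest, or that every allocated cell is reachable from a variable.

## 7 Related Work

The program model and the questions studied here come from [1], which builds on the coherent programs of Mathur, Madhusudan and Viswanathan [7]. The latter paper already relates coherence to path-width. It extends decidability to programs with ghost variables and with recursion, and shows that simply omitting either coherence condition gives undecidability. Later work adds axioms on the data [8] and characterizes coherence logically [9]. The decision procedures in this line process executions in chronological order.

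The closest later work on heaps that we know is by Faella and Parlato [10]. They embed an execution in its input tree, with a bounded number of records per node, and reduce memory safety to constrained Horn clauses. Their method handles several passes and interpreted data, but it is a semi-algorithm. A fixed number of records per node also cannot cover all executions of Example 2. Alur and Černý [11] give decision procedures for single-pass list programs. Bouajjani et al. [12] translate list programs into counter automata, whose reachability problem is undecidable in general.

Deciding reachability through behaviour graphs of bounded tree-width is due to Madhusudan and Parlato [2]. Split-width [13] turns this idea into algorithms with elementary complexity. Iosif, Rogalewicz and Šimáček [14] use the bounded tree-width of inductively defined heaps to decide entailment. Witnesses of small width, as in Theorem 8, also appear in work on weak-memory robustness [15].

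Several other ingredients are borrowed. Symbolic runs perform ordinary congruence closure [16], and minimal derivations resemble lazy initialization [17]. Excursions descend from Shepherdson's tables for two-way automata [18]. What this paper adds is a decidable width condition that covers congruence inferences, and summaries of polynomial size for unboundedly many walks over a changing heap.

## 8 Conclusions and Future Work

The forest, memoizing and early-assumes restrictions can be replaced by one decidable condition on path-width, without increasing the complexity of memory safety. Tree-width gives an EXPTIME-complete extension.

Three limitations remain. We prove only decidability for checking the width, whereas streaming-coherence can be checked in PSPACE [1]. Walks cannot apply data functions, so the comparison loops of sorting routines still count towards the width. Finally, the procedures have not been implemented.
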